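# The Price of an Unknown Symmetry: Pointwise Adaptation without Commutativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known symmetry divides the variance of a prediction by the size of the test point's orbit. We ask whether this gain survives, at every test point, when the symmetry must be chosen from data. The Goldenshluger–Lepski method gives such guarantees when the candidate averaging operators commute, which generally fails for permutations and rotations. We remove this condition for every action of a finite group $G$ and every finite family of augmentation distributions on $G$. One estimator matches the best candidate at each point, with its invariance error multiplied by $O(\log|G|)$ and its noise level by $O(\sqrt{\log|G|})$, beyond the usual union-bound factor. The noise factor is optimal in the worst case. For subgroups we also determine the trade-off between the two factors, outside a narrow range. For unknown continuous affine symmetries there is no loss in rate: on $k$-dimensional orbits in $\mathbb R^d$, one estimator attains the minimax sup-norm rate $(\log n/n)^{\beta/(2\beta+d-k)}$ without knowing the group, $k$, or the smoothness $\beta$.

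## 1 Introduction

In many prediction problems the response is unchanged when the input is permuted, rotated or shifted. A learner who knows this can pool all observations on the orbit of a test point. Data augmentation and invariant architectures both exploit this pooling. Often, however, the right transformations are unknown or hold only approximately, and they must be selected from data.

For average squared error, this selection is well understood. A guarantee at each test point, which remains valid under any change of the test distribution, is harder. The standard tool is the method of Goldenshluger and Lepski (2008, 2009), which requires the candidate averaging operators to commute. Its authors single out this assumption as crucial and restrictive (Goldenshluger and Lepski, 2009, Assumption K1 and Remark 2). It holds for translations, but generally fails for two permutation groups or for rotations about two axes. To our knowledge, it has remained open whether the pointwise gain from symmetry can be kept in such cases.

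Some loss is unavoidable. Consider a noisy table with two rows and $p$ columns. One candidate symmetry says that each row is constant. Another says that each row is constant after the two entries of the first column are swapped. Either candidate, if known, reduces the variance by a factor $p$. Yet only the two observations in the first column can tell which is right, so pooling is of no help there.

We show that the loss is controlled by the logarithm of the size of a group containing all candidates. In the table, the two candidates generate a group of size exponential in $p$. For permutations of $d$ coordinates, the logarithm is only $O(d\log d)$, while orbits can be exponentially large.

The argument has three parts. First, we hold two competing fits fixed and estimate only the residual between them. Second, we run a random walk that switches between their symmetries, which expresses the residual at the test point through its values at many other points. Third, an entropy bound shows that the walk forgets which symmetry it used first. This last property replaces commutativity.

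### 1.1 Problem Formulation

A finite group $G$ acts on a finite set $\mathcal X$. For an unknown $f:\mathcal X\to\mathbb R$ we observe
$$Y(y)=f(y)+\sigma Z(y),\qquad y\in\mathcal X,\tag{1}$$
where the $Z(y)$ are independent standard Gaussians and $\sigma$ is known. Random samples and continuous inputs are treated in Section 2.

**Augmentations.** An augmentation is a probability distribution $T$ on $G$. Its averaging operator is $P_Tf(x)=\mathbb E_{g\sim T}f(gx)$. Its *invariance error* and *effective orbit size* are
$$b_T(f)=\max_{y\in\mathcal X}\mathbb E_{g\sim T}|f(gy)-f(y)|,\qquad m_T(x)=\Big(\sum_{y}\mathbb P_{g\sim T}(gx=y)^2\Big)^{-1}.$$
The estimate $P_TY(x)$ has bias at most $b_T(f)$ and standard deviation $\sigma/\sqrt{m_T(x)}$.

**Adaptation.** We are given a family $\mathcal T$ of $M$ augmentations and a set $S\subseteq\mathcal X$ of test points. *How closely can one estimator match $\min_{T\in\mathcal T}\{b_T(f)+\sigma/\sqrt{m_T(x)}\}$ at every $x\in S$?*

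### 1.2 Preview of Main Results

Write $\ell=1+\log|G|$. With probability at least $1-\alpha$, our estimator satisfies, for all $x\in S$,
$$|\widehat f(x)-f(x)|\lesssim\min_{T\in\mathcal T}\left\{\ell\,b_T(f)+\sigma\sqrt{\frac{\ell\,\log(2M|S|/\alpha)}{m_T(x)}}\right\}.$$
The constant is universal, and nothing is assumed about the action or the candidates.

The second term is optimal in the worst case, even under exact invariance. For subgroups, we also show that if the factor $\sqrt\ell$ is relaxed to $B$, with $\ell^{1/2+c}\le B\le e^{\ell}$ for a fixed $c>0$, then the best worst-case factor on the first term is of order $\ell/\log B$. For continuous affine symmetries, we remove the dependence on the size of the group and obtain the exact minimax rate.

### 1.3 Related Works

**Learning with Symmetry.** The gain from a known group was quantified by Chen, Dobriban and Lee (2020), Bietti, Venturi and Bruna (2021), and Tahmasebi and Jegelka (2023). Benton et al. (2020) learn augmentation distributions in practice. The closest statistical work is Christie and Aston (2024), who estimate an unknown symmetry and recover its dimension reduction in integrated squared error. In model (1), model selection (Birgé and Massart, 2001) controls the sum of squared errors over $\mathcal X$. That bound is at least $\sigma^2$, so at one point it certifies nothing better than the raw observation.

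**Pointwise Adaptation.** Goldenshluger and Lepski (2008, 2009) and Juditsky, Lepski and Tsybakov (2009) select among commuting kernels. For general convex classes, estimation of a linear functional is governed by a modulus of continuity (Donoho, 1994), and adaptation by a modulus between pairs of classes (Cai and Low, 2005; see also Juditsky and Nemirovski, 2020). Our passage from a pairwise inequality to an estimator follows this known principle. The new contribution is the pairwise inequality for non-commuting symmetries, together with the lower bounds.

**Techniques.** Closed alternating paths are classical in approximation by sums of functions (Diliberto and Straus, 1951; Braess and Pinkus, 1993). Entropy increments measure how fast a walk forgets its first step (Kaimanovich and Vershik, 1983; Benjamini et al., 2015). The forward–backward martingale decomposition comes from Lyons and Zheng (1988); see also Naor et al. (2006). One lower bound adapts the large-girth construction of Margulis (1982). For continuous groups we use maximal-volume bases of brackets, as in Nagel, Stein and Wainger (1985), and finite generation of brackets, as in Stein and Street (2012).

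### 1.4 Notation and preliminaries

On $\mathcal X$, the inner product and $\|\cdot\|_2$ refer to counting measure. We write $\mathrm{Ent}$, $I$, $\mathrm{KL}$ and $\mathrm{TV}$ for entropy, mutual information, Kullback–Leibler divergence and total variation. Logarithms are natural. We use the following standard facts (Tsybakov, 2009, Chapter 2).

- Pinsker's inequality is $\mathrm{KL}\ge2\,\mathrm{TV}^2$. The Bretagnolle–Huber inequality is $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$.
- If two means in (1) are at Euclidean distance $\sigma$, every test errs with probability at least $0.3$ under one of them.
- If $\mathrm{KL}(Q_j\|Q)\le\kappa$ for $j=1,\dots,p$, every test among the $Q_j$ has average error at least $1-(\kappa+\log2)/\log p$ (Fano's inequality).

## 2 Model

### 2.1 Subgroups and random samples

We identify a subgroup $H\le G$ with its uniform distribution. Then $m_H(x)=|Hx|$, and
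$$\|f-P_Hf\|_\infty\le b_H(f)\le\max_{h\in H,\,y}|f(hy)-f(y)|\le2\|f-P_Hf\|_\infty.\tag{2}$$
So for subgroups the invariance error is the usual sup-norm bias, up to a factor of two.

In the *sampling model* we observe $n$ independent copies of $(X,Y)$, where $X$ is uniform on $\mathcal X$, $\mathbb E[Y\mid X]=f(X)$ and $\mathbb E[Y^2\mid X]\le1$. The sample may be much smaller than $\mathcal X$.

### 2.2 Continuous symmetries

Let $\Omega=\{y\in\mathbb R^d:|y|<2\}$. We observe $dY=f\,dy+n^{-1/2}dZ$ on $\Omega$, where $Z$ is Gaussian white noise. The Hölder ball $\Sigma(\beta,L)$ consists of functions whose derivatives through order $\lceil\beta\rceil-1$ are bounded by $L$, with the highest ones $(\beta-\lceil\beta\rceil+1)$-Hölder with constant $L$.

We identify an affine vector field $\xi(y)=\Xi y+c$ with the matrix $\left(\begin{smallmatrix}\Xi&c\\0&0\end{smallmatrix}\right)$, equipped with the Frobenius norm. Its flow is $e^{t\xi}$.

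**Definition 1.** Let $|x|\le1$, $0\le k\le d-1$ and $0<a\le1$. The class $\mathcal F_x(k,\beta,a)$ consists of all $f\in\Sigma(\beta,L)$ for which there are affine fields $\xi_1,\dots,\xi_k$ of norm at most one such that:

1. $f$ is constant along their integral curves in $\Omega$;
2. the matrix $[\xi_1(x),\dots,\xi_k(x)]$ has least singular value at least $a$.

For $k=0$ both conditions are empty.

A Hölder function invariant under a Lie group of affine maps belongs to this class, for some $a>0$, wherever the orbit has dimension $k$. Examples include multi-index models, rotational symmetry about an unknown axis, and helical symmetry.

## 3 Methodology

### 3.1 Tests for the residual between two fits

**Definition 2.** A pair $(A,B)$ is *admissible* for $\mathcal T$ if, for all $T,T'\in\mathcal T$, $x\in\mathcal X$ and $u,v:\mathcal X\to\mathbb R$,
$$|u(x)-v(x)|\le A\max\{b_T(u),b_{T'}(v)\}+\frac{B\,\|u-v\|_2}{\sqrt{m_T(x)\wedge m_{T'}(x)}}.\tag{3}$$

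The residual $u-v$ need not have any symmetry. Inequality (3) says that it still cannot be a narrow spike. By duality, it can then be read off from a linear statistic of small variance.

**Lemma 1.** *If $(A,B)$ is admissible, then for every $(T,T',x)$ there is $\psi=\psi_{T,T',x}\in\mathbb R^{\mathcal X}$ such that $\|\psi\|_2\le B/\sqrt{m_T(x)\wedge m_{T'}(x)}$ and, for all $u,v$,*
$$|u(x)-v(x)-\langle\psi,u-v\rangle|\le A\max\{b_T(u),b_{T'}(v)\}.\tag{4}$$

When the operators commute, one can take $\langle\psi,u\rangle=(P_T+P_{T'}-P_TP_{T'})u(x)$, with $(A,B)=(4,3)$. This is the mechanism behind the Goldenshluger–Lepski method. In general, $\psi$ solves a convex feasibility problem that does not involve the data.

### 3.2 Selection at each test point

Fix an admissible pair and $\alpha\in(0,1)$. Set $\lambda=\sqrt{2\log(2M^2|S|/\alpha)}$ and define
$$\mathcal C=\big\{u:\ |\langle\psi,Y-u\rangle|\le\lambda\sigma\|\psi\|_2\ \text{ for all }\psi=\psi_{T,T',x},\ T,T'\in\mathcal T,\ x\in S\big\}.$$
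For each $x\in S$, choose
$$(\widehat T,\widehat u)\in\operatorname*{argmin}_{T\in\mathcal T,\ u\in\mathcal C}\Big\{A\,b_T(u)+\frac{2B\lambda\sigma}{\sqrt{m_T(x)}}\Big\},\qquad\widehat f(x)=\widehat u(x).\tag{5}$$
For fixed $T$ this is a linear program. It is feasible because $Y\in\mathcal C$, and it is bounded below, so the minimum is attained.

## 4 Theory for finite groups

### 4.1 Oracle-type upper bound

Our main result supplies admissible pairs without commutativity.

**Theorem 1 (Residual inequality).** *For every action of a finite group $G$:*

1. *The pair $(256\,\ell,\ 136\sqrt\ell)$ is admissible for every family of augmentations.*
2. *For every integer $N\ge1$, the pair $(8N,\ 24\sqrt N\,e^{2\ell/N})$ is admissible for every family of subgroups.*

Only the orbit sizes at $x$ enter (3). Other points may have small orbits or be fixed.

**Theorem 2 (Oracle inequality).** *Let $(A,B)$ be admissible. For every $f$, with probability at least $1-\alpha$, the estimator (5) satisfies*
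$$|\widehat f(x)-f(x)|\le\min_{T\in\mathcal T}\Big\{2A\,b_T(f)+\frac{4B\lambda\sigma}{\sqrt{m_T(x)}}\Big\}\qquad\text{for all }x\in S.$$

The best augmentation may differ from point to point. The family can also contain every subgroup of $G$.

**Corollary 1 (All subgroups, random samples).** *Let $\Lambda=\ell^2+\log(|\mathcal X|/\alpha)$. There is a universal $C$ such that, in the sampling model with $n\ge C\Lambda$, one estimator satisfies*
$$|\widehat f(x)-f(x)|\le C\min_{H\le G}\left\{\ell\,\|f-P_Hf\|_\infty+\sqrt{\frac{\ell\Lambda\,|\mathcal X|}{n\,|Hx|}}\right\}\qquad\text{for all }x\in\mathcal X,$$
*with probability at least $1-\alpha$.*

A learner who knows $H$ has about $n|Hx|/|\mathcal X|$ observations on the orbit of $x$. Take $\mathcal X=\{0,1\}^d$, fixed $\alpha$, and $f$ invariant under an unknown group of coordinate permutations. Corollary 1 matches that learner at every input with $O(d^3\log^3d)$ times as many samples. The gain $|Hx|$ can be exponential in $d$.

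### 4.2 Minimax lower bounds

**Theorem 3 (Both factors are needed).** *Consider model (1).*

1. *Let $p\ge16$ and $1\le t\le2^p$ be integers. There is an action with $p/2\le\ell\le3p$, subgroups $H_*,H_1,\dots,H_p$ whose orbits all have size $m=pt$, and points $x_1,\dots,x_p$, such that every estimator has the following two properties.*

   *(a) For some $f$ exactly invariant under $H_*$ or $H_1$, with probability at least $0.3$,*
   $$|\widehat f(x_1)-f(x_1)|\ge\sigma\sqrt{\ell/(24m)}.$$

   *(b) For some $f$ exactly invariant under one of $H_1,\dots,H_p$, with probability at least $1/2$,*
   $$\max_j|\widehat f(x_j)-f(x_j)|\ge\sigma\sqrt{\ell\log p/(48m)}.$$

2. *Let $q$ be a prime power and $r\ge1$ an integer. There is an action with $r\log q\le\ell\le14r\log q$, a point $x$, and subgroups $H_+,H_-$ with orbits of size $q$, for which the following holds. Suppose that, for every $f$, an estimator satisfies*
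   $$|\widehat f(x)-f(x)|\le A\min\{b_{H_+}(f),b_{H_-}(f)\}+B\sigma/\sqrt q$$
   *with probability at least $3/4$. If $B\le\sqrt q/4$, then $A\ge\ell/(56\log q)$.*

Part 1(a) shows that the factor $\sqrt\ell$ is needed with two candidates and one test point. Part 1(b) shows that it can multiply the union-bound factor, matching Theorem 2 when $M=|S|=p$.

For $B\ge2$, taking $q$ to be a power of two in $[16B^2,32B^2]$ in part 2 gives $A\gtrsim\ell/\log B$. Conversely, for $B\ge e\sqrt\ell$, take $N=\lceil2\ell/\log(B/\sqrt\ell)\rceil$ in Theorem 1. This gives noise factor $O(B)$ and
$$A\lesssim1+\frac{\ell}{\log(B/\sqrt\ell)}.$$
The bounds match when $\ell^{1/2+c}\le B\le e^\ell$, up to constants depending on $c>0$.

**Remark (Scope).** When $B=\ell^{1/2+o(1)}$, our bounds on $A$ can differ by a factor $\log\ell$. The lower bounds are worst-case over actions, and particular groups can be easier. We make no claim of computational efficiency when $\mathcal X$ or $G$ is exponentially large.

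## 5 Theory for continuous symmetries

Discretizing a continuous group would suggest $\ell\asymp\log n$, and hence an extra logarithm in the rate. This loss can be avoided. A bounded number of steps suffices for the walk, uniformly over all pairs of affine symmetries, including pairs that nearly coincide. Put
$$r_n(k,\beta)=(\log n/n)^{\beta/(2\beta+d-k)}.$$

**Theorem 4 (Exact adaptive rate).** *Fix $d$, $L$, $a\in(0,1]$ and $0<\beta_0\le\beta_1$. In the model of Section 2.2, for all large $n$, there is an estimator depending only on these parameters and $n$ with the following property. For every continuous $f\in L^2(\Omega)$, with probability at least $1-1/n$,*
$$|\widehat f(x)-f(x)|\le C\,r_n(k,\beta)$$
*simultaneously for all $(x,k,\beta)$ such that $\beta\in[\beta_0,\beta_1]$ and $f\in\mathcal F_x(k,\beta,a)$.*

*Conversely, for every such $(k,\beta)$ and every estimator, some $f\in\bigcap_{|x|\le1}\mathcal F_x(k,\beta,a)$ satisfies $\sup_{|x|\le1}|\widehat f(x)-f(x)|\ge c\,r_n(k,\beta)$ with probability at least $1/2$. The constants $c,C>0$ depend only on the fixed parameters.*

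The lower bound is the classical one of Stone (1982), and it holds already for a known group of translations. Thus an unknown, non-commuting affine symmetry gives the same minimax rate as $k$ coordinates known to be irrelevant.

# Appendix

**Overview.** Appendix A proves the upper bounds for finite groups, and Appendix B the lower bounds. Appendix C treats continuous symmetries and can be read independently.

## A Proofs for the upper bounds in Sections 3 and 4

### A.1 A walk that switches between two symmetries

Rename the objects in (3) as $T_+,T_-$ and $f_+,f_-$. Put
$$\eta=\max_{s=\pm}b_{T_s}(f_s),\qquad m=\min_{s=\pm}m_{T_s}(x),\qquad F=\frac{f_++f_-}2,\qquad D=\frac{f_+-f_-}2.$$
Thus $f_s=F+sD$ for $s=\pm1$.

Let $(s_j,g_j)_{j\ge1}$ be independent pairs, with $s_j$ a uniform sign and $g_j\sim T_{s_j}$ given $s_j$. Set $W_j=g_j\cdots g_1$ and $X_j=W_jx$, with $W_0$ the identity. Let $\mu^j$ be the law of $W_j$, and $\mu_s^j$ its law given $s_1=s$.

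Define $\varepsilon_j=f_{s_j}(X_j)-f_{s_j}(X_{j-1})$. Then $\mathbb E[|\varepsilon_j|\mid s_1]\le\eta$, and
$$F(X_j)-F(X_{j-1})=\varepsilon_j+s_jD(X_{j-1})-s_jD(X_j).$$
Summing over $j\le J$ gives
$$F(W_Jx)-f_{s_1}(x)=\sum_{j=1}^J\varepsilon_j+R_J,\tag{6}$$
where
$$R_J=-s_1D(X_1)+\sum_{j=2}^Js_jD(X_{j-1})-\sum_{j=2}^Js_jD(X_j).$$

Fix $s_1=s$. Let $R_J(y)$ denote this expression when the walk is restarted from $X_1=y$. The family $(R_J(y))_y$ depends only on $(s_j,g_j)_{j\ge2}$, so it is independent of $X_1$.

**Lemma 2.** *We have $\sum_y\mathbb E\,R_J(y)^2\le9J\|D\|_2^2$.*

*Proof.* The first term of $R_J(y)$ has sum of squares $\|D\|_2^2$.

For fixed $y$, the variables $s_jD(X_{j-1})$, $j\ge2$, are orthogonal, because $s_j$ is independent of the earlier steps. For each realization of the steps, $y\mapsto X_{j-1}$ is a bijection. Hence
$$\sum_y\mathbb E\Big(\sum_{j=2}^Js_jD(X_{j-1})\Big)^2=(J-1)\|D\|_2^2.$$

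For the last sum, reindex inside the expectation by $z=g_J\cdots g_2y$. For fixed $z$, the point $X_j=g_{j+1}^{-1}\cdots g_J^{-1}z$ depends only on steps after $j$. So $s_j$ is independent of $X_j$ and of all terms with larger index. The variables $s_jD(X_j)$ are therefore orthogonal, and summing over $z$ again gives $(J-1)\|D\|_2^2$.

Minkowski's inequality and $1+2\sqrt{J-1}\le3\sqrt J$ finish the proof. ∎

Given $g_1$, the variable $W_j$ is a translate of $g_j\cdots g_2$, which has law $\mu^{j-1}$. By data processing,
$$I(s_1;W_j)\le I(g_1;W_j)=\mathrm{Ent}(\mu^j)-\mathrm{Ent}(\mu^{j-1})=:\delta_j.\tag{7}$$
The $\delta_j$ are nonnegative and sum to at most $\log|G|$.

### A.2 Proof of Theorem 1

**Part 1.** Some $1\le J\le\lfloor8\ell\rfloor$ has $\delta_J\le1/8$. By Pinsker's inequality,
$$\tfrac18\ge I(s_1;W_J)=\tfrac12\sum_s\mathrm{KL}(\mu_s^J\|\mu^J)\ge\tfrac12\mathrm{TV}(\mu_+^J,\mu_-^J)^2.$$
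Thus $\mathrm{TV}(\mu_+^J,\mu_-^J)\le1/2$.

Condition on $s_1=s$, and let $\pi$ be the law of $X_1$. Put $r=48\sqrt{J/m}\,\|D\|_2$. Each of the following events has probability at most $1/16$:

- $|\sum_j\varepsilon_j|>16J\eta$, by Markov's inequality;
- $\pi(X_1)>16/m$, since $\mathbb E\,\pi(X_1)=\sum_y\pi(y)^2\le1/m$;
- $\pi(X_1)\le16/m$ and $|R_J|>r$, since Lemma 2 gives $\mathbb E[R_J^2\mathbf 1\{\pi(X_1)\le16/m\}]\le144J\|D\|_2^2/m=r^2/16$.

By (6), the set
$$E_s=\{w\in G:|F(wx)-f_s(x)|\le16J\eta+r\}$$
satisfies $\mu_s^J(E_s)\ge13/16$. Consequently $\mu_+^J(E_-)\ge5/16$, and $E_+$ and $E_-$ intersect. A common element yields
$$|f_+(x)-f_-(x)|\le32J\eta+48\sqrt{J/m}\,\|f_+-f_-\|_2.$$
Since $J\le8\ell$ and $48\sqrt8<136$, part 1 follows.

**Part 2.** Now $T_s$ is uniform on a subgroup $H_s$. Choose $J\in\{2,\dots,N+1\}$ with $\delta_J\le\ell/N$.

The law $\mu_s^J$ is constant on each coset $wH_s$ and gives that coset the same mass as $\mu^{J-1}$. Therefore
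$$\mathrm{KL}(\mu^{J-1}\|\mu_s^J)=\mathrm{Ent}(\mu_s^J)-\mathrm{Ent}(\mu^{J-1}).$$
By concavity of entropy, these two nonnegative numbers sum to at most $2\delta_J$. Moreover,
$$\tfrac12\sum_s\mathrm{KL}(\mu_s^{J-1}\|\mu_+^J)=\mathrm{KL}(\mu^{J-1}\|\mu_+^J)+I(s_1;W_{J-1})\le2\ell/N+\log2.$$
Hence $\mathrm{KL}(\mu_-^{J-1}\|\mu_+^J)\le4\ell/N+2\log2$. The Bretagnolle–Huber inequality gives
$$1-\mathrm{TV}(\mu_-^{J-1},\mu_+^J)\ge\rho:=\tfrac18e^{-4\ell/N}.\tag{8}$$

For subgroups, $|\varepsilon_j|\le2\eta$ surely by (2), and $\pi\le1/m$ everywhere. Set $r=24\sqrt{N/m}\,e^{2\ell/N}\|D\|_2$. For any length $j\le2N$, Lemma 2 gives $\mathbb P(|R_j|>r\mid s_1)\le\rho/4$. By (6), the sets
$$E_s=\{w:|F(wx)-f_s(x)|\le4N\eta+r\}$$
satisfy $\mu_+^J(E_+^c)\le\rho/4$ and $\mu_-^{J-1}(E_-^c)\le\rho/4$. If they were disjoint, the left side of (8) would be at most $\rho/2$. So they intersect, and $|f_+(x)-f_-(x)|\le8N\eta+2r$. This is part 2. ∎

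### A.3 Proofs of Lemma 1, Theorem 2 and Corollary 1

*Proof of Lemma 1.* Let $V$ be the space of pairs $(u,v)$. Denote the two terms on the right of (3) by $N_1$ and $N_2$; both are seminorms on $V$. Let $\Gamma(u,v)=u(x)-v(x)$.

On the diagonal of $V\times V$, the functional $(z,z)\mapsto\Gamma(z)$ is dominated by the seminorm $(z,z')\mapsto N_1(z)+N_2(z')$. A Hahn–Banach extension gives $\Gamma=\Gamma_1+\Gamma_2$ with $|\Gamma_i|\le N_i$. The bound on $\Gamma_2$ implies $\Gamma_2(u,v)=\langle\psi,u-v\rangle$, with the stated bound on $\|\psi\|_2$. The bound on $\Gamma_1$ is (4). ∎

*Proof of Theorem 2.* A Gaussian union bound over at most $M^2|S|$ tests shows that $f\in\mathcal C$ with probability at least $1-\alpha$. Work on this event, and write $Q_x(T,u)$ for the objective in (5).

Fix $x\in S$ and $T\in\mathcal T$, and let $\psi=\psi_{\widehat T,T,x}$. Both $\widehat u$ and $f$ lie in $\mathcal C$, so $|\langle\psi,\widehat u-f\rangle|\le2\lambda\sigma\|\psi\|_2$. Lemma 1 now gives
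$$|\widehat u(x)-f(x)|\le Q_x(\widehat T,\widehat u)+Q_x(T,f)\le2Q_x(T,f).\qquad∎$$

*Proof of Corollary 1.* Every subgroup has a generating set of size at most $\log_2|G|$. Thus the family of all subgroups has $\log M\lesssim\ell^2$.

For each test $\psi$, the variable $|\mathcal X|\psi(X)Y$ has mean $\langle\psi,f\rangle$ and variance at most $|\mathcal X|\|\psi\|_2^2$. For $z\ge1$ and $n\ge Cz$, the median-of-means estimator of a mean with variance $v$ has error at most $C\sqrt{vz/n}$ with probability at least $1-e^{-z}$ (Lugosi and Mendelson, 2019).

Use this estimator, with $z\asymp\Lambda$, in place of $\langle\psi,Y\rangle$. Replace $\lambda\sigma$ by $C\sqrt{\Lambda|\mathcal X|/n}$, and output zero if $\mathcal C$ is empty. The preceding proof applies with $S=\mathcal X$. Theorem 1(1) and (2) give the result. ∎

## B Proof of Theorem 3

**Part 1.** Let $\mathcal X=\mathbb Z_p\times\mathbb Z_t\times\{\pm1\}$. Let $G$ consist of the maps
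$$(a,c,z)\mapsto(a+a_0,\ c+c_0,\ \epsilon(a)z),\qquad a_0\in\mathbb Z_p,\quad c_0\in\mathbb Z_t,\quad\epsilon:\mathbb Z_p\to\{\pm1\}.$$
Then $|G|=2^ppt$, so $p/2\le\ell\le3p$.

Let $H_*$ be the subgroup with $\epsilon\equiv1$. Let $\pi_j$ flip $z$ when $a=j$ and fix all other points, and put $H_j=\pi_jH_*\pi_j$. All these subgroups have orbits of size $m=pt$.

For $\delta>0$ define $f_*(a,c,z)=\delta z$ and $f_j=f_*\circ\pi_j$. These functions are invariant under $H_*$ and $H_j$, respectively, and
$$\|f_j-f_*\|_2^2=8t\delta^2.$$
At $x_j=(j,0,1)$, the function $f_j$ equals $-\delta$. The function $f_*$ and every $f_i$ with $i\ne j$ equal $\delta$ there.

For (a), take $\delta=\sigma/\sqrt{8t}$, so that $\|f_1-f_*\|_2=\sigma$. An estimate with error below $\delta$ at $x_1$ identifies which of the two functions is true. It must therefore fail with probability at least $0.3$ under one of them. Finally, $\delta^2=\sigma^2p/(8m)\ge\sigma^2\ell/(24m)$.

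For (b), take $\delta^2=\sigma^2\log p/(16t)$. The divergence of the law under $f_j$ from the law under $f_*$ is $(\log p)/4$. Since $p\ge16$, Fano's inequality gives average testing error at least $1/2$. An estimate with error below $\delta$ at all of $x_1,\dots,x_p$ identifies $j$, and $\delta^2\ge\sigma^2\ell\log p/(48m)$.

**Part 2.** Let $G=\mathrm{SL}_2(\mathbb F_q[\tau]/(\tau^{2r+1}))$ act on itself by left multiplication, and let $x$ be the identity matrix $\mathrm{Id}$. Since $q^{2r+1}\le|G|\le q^{4(2r+1)}$, the stated bounds on $\ell$ hold. With $E_{12},E_{21}$ the off-diagonal matrix units, put
$$H_+=\{\mathrm{Id}+c\tau E_{12}:c\in\mathbb F_q\},\qquad H_-=\{\mathrm{Id}+c\tau E_{21}:c\in\mathbb F_q\}.$$

A *reduced word* is a product of non-identity elements taken alternately from $H_+$ and $H_-$. In a reduced word of length $j$, with $1\le j\le2r$, the coefficient of $\tau^j$ is a nonzero multiple of an alternating product of $E_{12}$ and $E_{21}$. It is therefore nonzero, and the word is not the identity. Hence distinct reduced words of length at most $r$ represent distinct elements of $G$.

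Let $\mathcal B$ be the set of reduced words $w$ of length $1\le|w|\le r$ whose rightmost letter lies in $H_+$. Define
$$f_-(w)=\sigma(1-|w|/r)\ \text{ on }\mathcal B,\qquad f_-=0\ \text{ elsewhere},\qquad f_+=f_-+\sigma\mathbf 1_{\{\mathrm{Id}\}}.$$

We claim that $|f_s(hw)-f_s(w)|\le\sigma/r$ for all $h\in H_s$ and $w\in G$. By symmetry between $w$ and $hw$, we may assume $f_s(w)\ne0$, so $|w|\le r-1$. Left multiplication by $h$ changes the length by at most one.

- If $s=-$, both $w$ and $hw$ lie in $\mathcal B$.
- If $s=+$, both lie in $\mathcal B\cup\{\mathrm{Id}\}$, where $f_+(w)=\sigma(1-|w|/r)$.

This proves the claim, so $b_{H_s}(f_s)\le\sigma/r$.

We have $\|f_+-f_-\|_2=f_+(x)-f_-(x)=\sigma$. If $A/r+B/\sqrt q<1/2$, the estimator would distinguish $f_+$ from $f_-$ with both error probabilities at most $1/4$, which is impossible. Thus $B\le\sqrt q/4$ forces $A\ge r/4\ge\ell/(56\log q)$. ∎

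## C Proofs for continuous symmetries in Section 5

### C.1 Uniform overlap of words of bounded length

Let $\xi_1,\dots,\xi_{2d}$ be affine fields of norm at most one. Put $J=2d\cdot d(d+1)$, and let $i_1,\dots,i_J$ run cyclically through $1,\dots,2d$. Define
$$W(t)=e^{t_J\xi_{i_J}}\cdots e^{t_1\xi_{i_1}}.$$
Fix $\theta=\theta(d)>0$ so small that every product of at most $J+d$ factors $e^{t\xi}$, with $|t|\le\theta$ and $\|\xi\|\le1$, is $2$-bi-Lipschitz and moves each point of $\{|y|\le3/2\}$ by at most $1/4$. Let $W=W(t)$ with $t$ uniform on $[-\theta,\theta]^J$.

We use the following form of the Chow–Krener theorem (Krener, 1974). Suppose the iterated brackets of some smooth vector fields span every tangent space of an $r$-dimensional manifold. Then, for any starting point and any neighborhood of $0\in\mathbb R^r$, some composition of $r$ of their flows has rank $r$, as a function of the times, at a time vector in that neighborhood.

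**Lemma 3.** *There are $\theta_0\in(0,\theta]$ and $\rho>0$, depending only on $d$, with the following property. If $g$ and $g'$ are products of at most $d$ factors $e^{t\xi_i}$ with $|t|\le\theta_0$, then the laws of $Wg$ and $Wg'$ have total variation distance at most $1-\rho$.*

*Proof.* **Step 1: a basis with bounded structure constants.** Regard the entries of the $\xi_i$ as indeterminates. Every iterated bracket $\xi_I$ is then a matrix of polynomials. By Hilbert's basis theorem, the module generated by all brackets is generated by a finite set $\{\xi_I:I\in\mathcal I\}$. We include the $\xi_i$ themselves in this set. Thus
$$[\xi_I,\xi_{I'}]=\sum_{I''\in\mathcal I}q_{II'I''}\,\xi_{I''}\qquad(I,I'\in\mathcal I),$$
with polynomial coefficients. These coefficients are uniformly bounded when all $\|\xi_i\|\le1$.

For given fields, the $\xi_I$ with $I\in\mathcal I$ span the Lie algebra that the fields generate. Choose among them a basis of maximal volume. By Cramer's rule, every such $\xi_I$ has coordinates in $[-1,1]$. So the structure constants in this basis are bounded in terms of $d$ alone.

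**Step 2: compactness.** Suppose the lemma is false. Then there is a sequence, indexed by $\nu$, of fields and products $g_\nu,g'_\nu$ whose times tend to zero, while the total variation distances tend to one.

Pass to a subsequence along which the dimension $r$ and the indices of the chosen basis are constant. We may also assume that the structure constants and the coordinates of the $\xi_i$ converge. Here $r\ge1$, since otherwise both laws coincide. The limit is a Lie bracket on $\mathbb R^r$. The chosen brackets of the generators equal the standard basis for every $\nu$, and hence also in the limit. So the limiting generators generate the limiting algebra.

The Baker–Campbell–Hausdorff series defines local group laws $*_\nu$ on a fixed ball about zero in $\mathbb R^r$. The structure constants are bounded and converge, so these laws converge in $C^1$ to the limiting law. Let $E_\nu(v)$ be the matrix exponential of the element with coordinates $v$. The basis matrices have bounded norm, so on a fixed smaller ball
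$$E_\nu(v*_\nu v')=E_\nu(v)E_\nu(v').$$
It follows that $W(t)=E_\nu(\Phi_\nu(t))$ for $t$ in a fixed neighborhood of zero, where $\Phi_\nu\to\Phi_\infty$ in $C^1$. Likewise, $g_\nu=E_\nu(v_\nu)$ and $g'_\nu=E_\nu(v'_\nu)$ with $v_\nu,v'_\nu\to0$.

**Step 3: a common component.** Since $r\le d(d+1)$, every sequence of $r$ indices is a subsequence of $(i_1,\dots,i_J)$. Apply the Chow–Krener theorem to the right-invariant fields of the limiting local group, and set the unused times to zero. This shows that $\Phi_\infty$ has rank $r$ at some $t^*$ in the above neighborhood and in the interior of $[-\theta,\theta]^J$.

Append $J-r$ coordinates of $t$ to $\Phi_\infty$ so as to obtain a local diffeomorphism at $t^*$. Both maps
$$t\mapsto\Phi_\nu(t)*_\nu v_\nu,\qquad t\mapsto\Phi_\nu(t)*_\nu v'_\nu$$
converge to $\Phi_\infty$ in $C^1$. By the inverse function theorem, for large $\nu$ their completions map a fixed neighborhood of $t^*$ diffeomorphically onto sets containing a fixed ball, with uniformly bounded Jacobians.

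Both images of the uniform law therefore dominate a fixed positive multiple of Lebesgue measure on a fixed ball in $\mathbb R^r$. Pushing forward by $E_\nu$, the laws of $Wg_\nu$ and $Wg'_\nu$ share a component whose mass is bounded away from zero. This is a contradiction. ∎

### C.2 Tests for a pair of continuous symmetries

Constants below depend only on the fixed parameters of Theorem 4.

**Lemma 4.** *Let $|x|\le1$. For $s=\pm$, let $h_s\in(0,1/4]$, and let $\boldsymbol\xi^s$ be a list of $k_s\le d-1$ affine fields of norm at most one, whose values at $x$ have least singular value at least $a/4$. There is $\psi\in L^2(\Omega)$, with $\|\psi\|_2^2\le C\max_sh_s^{k_s-d}$, having the following property.*

*Suppose that $f_s\in\Sigma(\beta_s,L)$, with $\beta_s\in[\beta_0,\beta_1]$, and that*
$$|f_s(e^{t\xi}y)-f_s(y)|\le\eta\qquad\text{for all }\xi\in\boldsymbol\xi^s,\ |t|\le\theta,\ |y|\le3/2.$$
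*Then $\Delta=f_+-f_-$ satisfies*
$$|\Delta(x)-\langle\psi,\Delta\rangle|\le C\big(h_+^{\beta_+}+h_-^{\beta_-}+\eta\big).$$

*Proof.* **Coupling.** Concatenate the two lists, pad with zero fields to length $2d$, and form $W$ as above. Give each factor the sign of the list its field came from, with zero fields assigned $+$.

Independently of $W$, let
$$g_s=e^{t_{k_s}\xi^s_{k_s}}\cdots e^{t_1\xi^s_1},\qquad t\text{ uniform on }[-\theta_1,\theta_1]^{k_s}.$$
The map $t\mapsto g_sx$ has bounded second derivatives, and its derivative at zero has least singular value at least $a/4$. For a sufficiently small constant $\theta_1\le\theta_0$, it therefore multiplies distances by at least $a/8$. Hence
$$\sup_z\mathbb P(|g_sx-z|\le2h)\le Ch^{k_s}.\tag{9}$$

By Lemma 3 and convexity of total variation, we can couple the words $Wg_+$ and $Wg_-$, each with its own copy of $W$, so that their products coincide on an event $\mathcal E$ of probability at least $\rho$. Call the common product $w$.

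**Telescoping.** Let $\star\in\{+,-\}$ index the larger bandwidth, and put $U(y)=\mathbb E[f_\star(wy)\mid\mathcal E]$.

Consider the word $Wg_s$, of length $R=J+k_s$. Let $w_j$ be the product of its first $j$ factors in order of application, and let $s_j$ be the sign of factor $j$. Set $s_0=s$ and $s_{R+1}=\star$. For $|y|\le5/4$,
$$f_\star(w_Ry)-f_s(y)=\sum_{j=0}^R\frac{s_{j+1}-s_j}{2}\,\Delta(w_jy)+\sum_{j=1}^R\big[f_{s_j}(w_jy)-f_{s_j}(w_{j-1}y)\big].$$
The second sum is at most $R\eta$ in absolute value. In the first sum, the terms with $j<k_s$ vanish. Let $Q_s\Delta(y)$ be the expectation of the first sum given $\mathcal E$. The linear operator $Q_s$ does not depend on $f_+$ or $f_-$, and
$$|Q_s\Delta(y)-(U-f_s)(y)|\le C\eta.\tag{10}$$

**Bias.** Fix a smooth $\varphi$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil\beta_1\rceil$. Write $S_hF=\int\varphi(z)F(x+hz)\,dz$, and define $\psi$ by
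$$\langle\psi,\Delta\rangle=S_{h_-}Q_-\Delta-S_{h_+}Q_+\Delta.$$
The map $w$ is affine and $2$-Lipschitz, so $U$ has bounded $\beta_\star$-Hölder norm on $\{|y|\le5/4\}$. Taylor's theorem and $h_s\le h_\star$ give
$$|S_{h_s}(U-f_s)-(U-f_s)(x)|\le C\big(h_\star^{\beta_\star}+h_s^{\beta_s}\big).$$
Since $\Delta=(U-f_-)-(U-f_+)$, this and (10) prove the error bound.

**Norm.** The function $\psi$ is a sum of boundedly many conditional expectations of functions of the form
$$z\mapsto c\,|\det w_j|^{-1}h_s^{-d}\,\varphi\big((w_j^{-1}z-x)/h_s\big),\qquad|c|\le1,\quad j\ge k_s.$$
Each of these functions is supported in $\Omega$ and has bounded $L^1$ norm.

Write $w_j=w'g_s$. Before conditioning, $w'$ is independent of $g_s$. The displayed function vanishes unless $|(w')^{-1}z-g_sx|\le2h_s$, which has probability at most $Ch_s^{k_s}$ by (9). Conditioning on $\mathcal E$ increases this probability by at most a factor $1/\rho$. Each conditional expectation thus has supremum norm at most $Ch_s^{k_s-d}$. The inequality $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$ finishes the proof. ∎

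### C.3 Proof of Theorem 4

**Upper bound.** Take nets of mesh $n^{-1/(\beta_0\wedge1)}$, and of size polynomial in $n$, in the unit ball of $\mathbb R^d$ and in the unit ball of affine fields. Form the tests of Lemma 4 for all net points, all eligible pairs of lists of net fields, and all dyadic bandwidths in $[1/n,1/4]$. There are at most $n^C$ tests. Let
$$\mathcal C=\Big\{u:\ \Big|\int\psi\,dY-\langle\psi,u\rangle\Big|\le C'\|\psi\|_2\sqrt{\log n/n}\ \text{ for every test }\psi\Big\}.$$
For a large constant $C'$, we have $f\in\mathcal C$ with probability at least $1-1/n$.

At each net point $\bar x$, consider all triples $(u,k',\beta')$ with $\beta'\in[\beta_0,\beta_1]$ and $u\in\mathcal C\cap\mathcal F_{\bar x}(k',\beta',a/2)$. Choose one for which $r_n(k',\beta')$ is at most twice its infimum. Output $u(\bar x)$ at all points whose nearest net point is $\bar x$, or zero if there is no such triple. Rounding the finitely many statistics to a sufficiently fine lattice makes this choice measurable and affects only constants.

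Suppose that $f\in\mathcal C\cap\mathcal F_x(k,\beta,a)$, and let $\bar x$ be the net point nearest to $x$. For large $n$, we have $f\in\mathcal F_{\bar x}(k,\beta,a/2)$. Hence the selected triple satisfies $r_n(k',\beta')\le2r_n(k,\beta)$.

Round the fields of $f$ and $u$ to the net. Their least singular values at $\bar x$ remain at least $a/4$. By Hölder continuity, the invariance condition of Lemma 4 holds with $\eta\le C/n$. Apply that lemma with $f_+=f$, $f_-=u$ and dyadic bandwidths
$$h_+\asymp(\log n/n)^{1/(2\beta+d-k)},\qquad h_-\asymp(\log n/n)^{1/(2\beta'+d-k')}.$$
Both functions lie in $\mathcal C$, so
$$|u(\bar x)-f(\bar x)|\lesssim h_+^\beta+h_-^{\beta'}+\frac1n+\sqrt{\frac{\log n}{n}\Big(h_+^{k-d}+h_-^{k'-d}\Big)}\lesssim r_n(k,\beta).$$
Finally, $|f(x)-f(\bar x)|\le C/n$. This argument holds for all $(x,k,\beta)$ on the single event $f\in\mathcal C$.

**Lower bound.** Let $h=(\log n/n)^{1/(2\beta+d-k)}$, and let $y''$ denote the last $d-k$ coordinates of $y$. Fix a smooth $\chi$ supported in the unit ball of $\mathbb R^{d-k}$, with $\chi(0)=1$. Choose $p\asymp h^{k-d}$ points $z_j$ in that ball at mutual distances greater than $2h$. Set
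$$f_j(y)=c_0h^\beta\chi\big((y''-z_j)/h\big).$$
For small $c_0$, these functions lie in $\Sigma(\beta,L)$. They are invariant under translations of the first $k$ coordinates, so they belong to every $\mathcal F_x(k,\beta,a)$.

They are separated by at least $c_0r_n(k,\beta)$ in supremum norm on the unit ball. The divergence of each observation law from the law under $f=0$ is at most $Cc_0^2nh^{2\beta+d-k}=Cc_0^2\log n$, while $\log p\gtrsim\log n$. For sufficiently small $c_0$, Fano's inequality proves the claim. ∎
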